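# Optimal Nonrecursive Datalog Rewritings for Sticky and Linear TGDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bienvenu et al. (PODS 2017) gave nonrecursive datalog (NDL) rewritings of optimal combined complexity for *OWL 2 QL* in two situations: ontologies of bounded depth with conjunctive queries (CQs) of bounded treewidth, and arbitrary ontologies with tree-shaped CQs having boundedly many leaves. We extend both results to sticky tuple-generating dependencies (tgds) of bounded arity. The rewritings use no constants and are constructed and evaluated in polynomial time, which is optimal. For linear tgds of unbounded arity, we give polynomial-size rewritings of bounded-leaf CQs, constructed and evaluated in polynomial space. If the arity is bounded, these can be made evaluable in NL, which improves the LOGCFL evaluation bound even for *OWL 2 QL*.

For minor-closed classes of query graphs, we find the exact limit. Under sticky tgds with any fixed arity bound $k\ge6$, such a class has polynomial-size NDL-rewritings iff it omits some spider and some comb. Under linear tgds of unbounded arity, it has them iff it omits some star. The lower bounds on size are unconditional.

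## 1 Introduction

In ontology-based data access, a user poses a CQ $q$ in the vocabulary of an ontology $\mathcal T$. The system translates the ontology-mediated query (OMQ) $Q=(\mathcal T,q)$ into a database query, called a rewriting, that returns the certain answers over any data. Even for *OWL 2 QL*, rewritings into NDL may have to be exponentially large [11, 17]. One therefore looks for classes of OMQs whose rewritings are small and cost no more to build and run than OMQ answering itself.

Bienvenu, Kikot, Kontchakov, Podolskii, Ryzhikov and Zakharyaschev [3, Theorems 9, 12 and 13] obtained such rewritings for three classes of *OWL 2 QL* OMQs:

- bounded ontology depth and bounded treewidth, in LOGCFL;
- bounded depth and bounded-leaf trees, in NL;
- arbitrary depth and bounded-leaf trees, in LOGCFL.

They proposed extending this study to linear and sticky tgds [6, 7], the standard first-order rewritable languages with predicates of higher arity. Linear tgds of bounded arity were treated in [5], with the same three bounds. To our knowledge, the questions for sticky tgds and for unbounded arity have remained open. Table 1 summarises our answers.

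| ontologies | bounded depth, bounded treewidth | any depth, bounded-leaf trees |
|---|---|---|
| sticky, bounded arity | polynomial size; P | polynomial size; P |
| sticky, unbounded arity | exponential size | exponential size |
| linear, bounded arity | polynomial size; LOGCFL [5] | polynomial size; NL (LOGCFL in [3, 5]) |
| linear, unbounded arity | exponential size | polynomial size; PSpace |

*Table 1: Size of NDL-rewritings and the complexity of evaluating them. 'Exponential' means a lower bound of $2^{|Q|^{\Omega(1)}}$.*

Our main result concerns sticky tgds of bounded arity. The constructions of [3, 5] depend on the labelled nulls forming trees attached to the data. Sticky tgds express joins and Cartesian products, so their canonical models can have infinite treewidth. We give one rewriting, which keeps partial descriptions of boundedly many nulls, and prove it complete for both columns of the table. It is also complete for all CQs that exclude a fixed spider and a fixed comb as minors. For *OWL 2 QL*, it can be evaluated in LOGCFL, so the two LOGCFL bounds of [3] are special cases.

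Our second result concerns linear tgds and bounded-leaf CQs. We remove the arity restriction of [5] while keeping the rewritings polynomial in size. For bounded arity and tree-shaped CQs, we obtain linear NDL-rewritings whatever the depth. Thus LOGCFL is needed only to construct the rewriting, and NL suffices to run it.

Finally, we prove matching lower bounds. They yield dichotomies for minor-closed classes of query graphs, under sticky tgds with an arity bound $k\ge6$ and under linear tgds of unbounded arity.

Polynomial rewritings of arbitrary CQs are known when the data may be extended or is assumed to contain two distinguished constants. This holds for sticky tgds under restrictions on the signature [12, 15] and for linear tgds [13]. Like [3, 4, 5], we make no such assumption. In this setting, Gottlob, Manna and Pieris [13] obtained polynomial rewritings for linear tgds *without* existential quantifiers. The classifications of OMQs in [2] concern the complexity of answering rather than the size of rewritings.

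Section 2 fixes the terminology. Sections 3 and 4 give the rewritings for sticky and linear tgds, and Section 5 proves the lower bounds and dichotomies. One graph-theoretic proof is in the appendix.

## 2 Preliminaries

An *ontology* $\mathcal T$ is a finite set of constant-free *tgds* $\varphi(\bar x,\bar y)\to\exists\bar z\,\alpha(\bar x,\bar z)$. The body $\varphi$ is a nonempty conjunction of atoms, the head $\alpha$ is an atom, and all predicates have positive arity. The variables $\bar x$ common to body and head form the *frontier*. A *join variable* is one that occurs more than once in the body.

We call $\mathcal T$ *linear* if every body is a single atom. It is *sticky* if one can choose a set of *kept* body variables in each tgd so that

- **(S1)** every join variable is kept;
- **(S2)** every kept variable $x$ occurs in the head $\alpha$ of its tgd, and every body atom in $\mathcal T$ with the predicate of $\alpha$ has a kept variable in one of the positions that $x$ occupies in $\alpha$.

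The largest choice satisfying (S2) consists of the variables left unmarked by the marking procedure of [7].

A *data instance* $\mathcal A$ is a finite set of ground atoms. We regard it as containing $\top(a)$ for each of its constants $a$. Predicates introduced as fresh do not occur in the data.

Replace each existential variable of a tgd by a Skolem term $f(\bar x)$ over the frontier. A *derivation* is a finite tree of ground atoms whose leaves are in $\mathcal A$ and in which each inner node and its children form an instance of a Skolemised tgd. The *canonical model* $\mathcal C=\mathcal C_{\mathcal T,\mathcal A}$ consists of the roots of all derivations. We have $\mathcal T,\mathcal A\models q(\bar a)$ iff there is a homomorphism from $q(\bar a)$ to $\mathcal C$.

The arguments of atoms in $\mathcal C$ are its *elements*. An element $f(\bar e)$ is a *null*, and the members of $\bar e$ are its *parents*. The *height* of an element is its nesting depth as a term. We say that $\mathcal T$ is *of depth* $\le d$ if, for all CQs and data, every certain answer is witnessed by a homomorphism into elements of height $\le d$.

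As in [3], *OWL 2 QL* ontologies can be assumed to have no $\bot$ and no universal binary predicates. Write reflexivity as $\top(x)\to P(x,x)$ and add the tgds $S(\bar x)\to\top(x_i)$. The result is linear and sticky, as it has no join variables. Depth $d\ge1$ in the sense of [3] implies depth $\le d$ in ours, since the null $a\varrho_1\dots\varrho_n$ of [3] maps to a term of height $n$.

The *arity* of an OMQ is the maximum arity of its predicates. The *Gaifman graph* $\mathcal G$ of $q$ joins two distinct variables if they occur in a common atom. Treewidth, tree shape and leaves of $q$ refer to $\mathcal G$. A *connected set* is a nonempty set $C$ of variables inducing a connected subgraph. We write $N(C)$ for its neighbours outside $C$, and $q_C$ for the set of atoms with a variable in $C$. Let
$$\mathrm{bd}(q)=\max\{\,|N(C)| : C\text{ is connected}\,\}.$$
A tree-shaped CQ with $\ell$ leaves has $\mathrm{bd}(q)\le\ell$. Since $C$ is determined by $N(C)$ and one of its members, there are $|q|^{O(s)}$ connected sets with $|N(C)|\le s$.

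For $z\in C$, let $q_{C,z}$ consist of the atoms whose only variable in $C$ is $z$. If $C_1,\dots,C_n$ are the components of $C\setminus\{z\}$, then $q_C$ is the disjoint union of $q_{C,z}$ and the $q_{C_i}$, and $N(C_i)\subseteq N(C)\cup\{z\}$.

The *$m$-star* is $K_{1,m}$. The *$m$-spider* consists of $m$ disjoint paths with $m$ vertices each, and a centre adjacent to one end of every path. The *$m$-comb* is a path with $m$ vertices and a new leaf attached to each of them.

NDL queries are as in [3]: they are constant-free and may use $=$ and $\top$ in clause bodies. We leave out the atoms $\top(x)$ that are needed only for safety. An *NDL-rewriting* of $Q$ returns exactly the certain answers over every data instance. The answer variables may be passed to all IDB predicates as *parameters*, and the *width* is the maximum number of other variables in a clause. A program is *linear* if each body has at most one IDB atom. Programs of bounded width can be evaluated in P by grounding, and linear ones of bounded width in NL [3, Theorem 2].

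It usually suffices to rewrite Boolean CQs. Given $q(x_1,\dots,x_n)$, add atoms $\mathit{Ans}_i(x_i)$ with new unary data predicates and quantify the $x_i$. In a rewriting of the result, introduce parameters $x_1,\dots,x_n$ and replace each $\mathit{Ans}_i(v)$ by $v=x_i$. This preserves the Gaifman graph, the width and linearity.

## 3 Optimal NDL-Rewritings for Sticky TGDs

**Theorem 1.** *Fix $k,\ell,m\ge2$ and $d,t\ge0$. Consider the OMQs $(\mathcal T,q)$ of arity $\le k$ with sticky $\mathcal T$ that satisfy one of the following conditions:*

1. *$\mathrm{bd}(q)\le\ell$, as is the case for tree-shaped CQs with at most $\ell$ leaves;*
2. *$\mathcal T$ is of depth $\le d$ and $q$ is of treewidth $\le t$;*
3. *the Gaifman graph of $q$ has neither the $m$-spider nor the $m$-comb as a minor.*

*An $\mathsf L^{\mathsf{NL}}$-transducer computes polynomial-size NDL-rewritings of bounded width for these OMQs. The rewritings can be evaluated in* P *for combined complexity, and in* LOGCFL *if $\mathcal T$ is also linear.*

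The size of tgd bodies is not restricted. The bound P is optimal: tgds $A(x)\wedge A'(x)\to A''(x)$ form sticky ontologies of depth 0, and they encode propositional Horn entailment with a one-atom CQ.

Throughout this section, $\mathcal T$ is sticky and $q$ is Boolean.

### 3.1 Anchors

We first normalise $\mathcal T$. Replace each tgd $\varphi\to\exists z_1\dots z_n\,\alpha$ with $n\ge1$ and frontier $\bar x$ by
$$\varphi\to\exists z_1\,B_1(\bar x,z_1),\qquad B_i(\bar x,z_1,\dots,z_i)\to\exists z_{i+1}\,B_{i+1}(\bar x,z_1,\dots,z_{i+1}),\qquad B_n(\bar x,\bar z)\to\alpha,$$
for $1\le i<n$ and fresh $B_i$. This preserves certain answers, linearity and the arity bound, and multiplies heights by at most $k$. It also preserves stickiness: in each new tgd, keep the variables that were kept in the old one.

Each Skolem symbol $f$ now has its own predicate $B_f$, much like the parenthood predicates of [10]. The $B_f$-atoms of $\mathcal C$ are exactly the *birth atoms* $B_f(\bar e,f(\bar e))$ of the nulls $f(\bar e)$. In particular, a null has at most $k-1$ parents.

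A *join term* of a derivation is the value of a join variable at one of its inner nodes. An *anchor* of a null $e$ is a parent of $e$ that is an argument of every atom of $\mathcal C$ having $e$ as an argument. Part (i) below is the sticky property of [7].

**Lemma 2.** *(i) Every join term of a derivation is an argument of its root.*

*(ii) The birth atom of a null $e$ has a derivation all of whose join terms are anchors of $e$.*

*Proof.* (i) By (S1), the term is the value of a kept variable at the node where the join occurs. By (S2), it is an argument of that node and the value of a kept variable at the next node up. Iterate.

(ii) Take a derivation whose root has argument $e$. Choose a node with argument $e$ such that no node strictly below it has argument $e$. This node must be the birth atom of $e$. So the birth atom occurs in every such derivation, and it has a derivation $\Delta$ in which $e$ is an argument of the root only.

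The join terms of $\Delta$ differ from $e$, so by (i) they are parents of $e$. Now let $\beta$ be any atom of $\mathcal C$ with argument $e$. In a derivation of $\beta$, replace the subtree at an occurrence of the birth atom by $\Delta$. By (i), the join terms of $\Delta$ are arguments of $\beta$. ∎

For a set $Y$ of elements, let $\mathrm{anc}_r(Y)$ be the set of elements reachable from $Y$ in at most $r$ steps from a null to a parent. Then $|\mathrm{anc}_r(Y)|\le k^r|Y|$. For $r\ge1$, each null in $\mathrm{anc}_r(Y)$ occurs in a birth atom all of whose arguments are in $\mathrm{anc}_r(Y)$. Hence *$\mathrm{anc}_r(Y)$ contains the anchors of all its nulls*.

### 3.2 The rewriting

We define a program $\Pi^s_Q$ for each $s\ge1$. It is sound for every $s$, and we shall show that a constant $s$ makes it complete in each case of Theorem 1. Its form follows the canonical datalog programs for pebble games [19], except that a pebble may stand for a null.

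Fix $s$ variables, called *pebbles*, and a symbol $*$. A *shape* $\sigma$ consists of a set $V_\sigma$ of pebbles, some of which carry a *description* $f(\bar u)$, with $f$ a Skolem symbol and $\bar u$ a tuple over $V_\sigma\cup\{*\}$. These are the *null pebbles*, and the others are the *data pebbles*.

A *realisation* of $\sigma$ is a map $g$ from $V_\sigma$ to elements such that

- each data pebble is sent to a constant;
- each pebble described by $f(\bar u)$ is sent to a null $f(\bar e)$ with $e_i=g(u_i)$ whenever $u_i\ne*$.

For $V\subseteq V_\sigma$, the shape $\sigma|V$ retains the pebbles of $V$ and replaces all others by $*$ in the descriptions. If $g$ realises $\sigma$, then $g|V$ realises $\sigma|V$.

Let $g$ be an injective map from a set of pebbles to elements, and put $g^{-1}(e)=*$ for $e$ outside its range. The *shape of $g$* gives $v$ the description $f(g^{-1}(\bar e))$ if $g(v)=f(\bar e)$, and makes $v$ a data pebble if $g(v)$ is a constant. If $g$ has shape $\sigma$, then $g|V$ has shape $\sigma|V$.

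Every IDB predicate below with an index $\sigma$ has the data pebbles of $\sigma$ as its arguments, which we omit. It *holds under $g$* if it is derived for their $g$-values.

**Atoms.** A *pattern* over $\sigma$ is an atom with a predicate of $Q$ and arguments in $V_\sigma\cup\{*\}$. A realisation $g$ *satisfies* a pattern $\alpha$ if some atom of $\mathcal C$ agrees with $g(\alpha)$ in all positions other than those of $*$. For each $\sigma$, we take predicates $H_{\sigma,\alpha}$ and the following clauses.

1. $H_{\sigma,\alpha}\leftarrow\alpha^\circ$, if $\alpha$ has no null pebbles. Here $\alpha^\circ$ results from replacing each occurrence of $*$ by its own new variable.
2. $H_{\sigma,B_f(\bar u,v)}\leftarrow{}$ (with empty body), if $v$ has description $f(\bar u)$.
3. $H_{\sigma,\alpha'}\leftarrow H_{\sigma,\alpha}$, if $\alpha'$ results from $\alpha$ by replacing one argument with $*$.
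4. $H_{\sigma,\theta(\alpha)}\leftarrow\bigwedge_{\beta\in\varphi}H_{\sigma,\theta(\beta)}$, for each tgd with body $\varphi$ and head atom $\alpha$. Here $\theta$ is any map from its variables to $V_\sigma\cup\{*\}$ that sends join variables to pebbles and non-frontier variables to $*$.

These clauses are recursive, but all IDB atoms in a clause have the same shape and the same arguments. So the fixpoint is reached in $M$ rounds, where $M$ bounds the number of patterns. We remove the recursion by taking one copy of the $H$-predicates per round, and from now on $H_{\sigma,\alpha}$ denotes the last copy.

**Lemma 3.** *(i) If $H_{\sigma,\alpha}$ holds under a realisation $g$ of $\sigma$, then $g$ satisfies $\alpha$.*

*(ii) Let $g$ be injective with shape $\sigma$. If $\beta$ has a derivation whose join terms lie in the range of $g$, then $H_{\sigma,g^{-1}(\beta)}$ holds under $g$.*

*Proof.* (i) We use induction on the rounds. Clauses 1 and 3 are immediate, and clause 2 is witnessed by the birth atom of $g(v)$. For clause 4, choose an atom of $\mathcal C$ witnessing each $\theta(\beta)$. A body variable sent to $*$ occurs only once in $\varphi$, so these atoms form an instance of $\varphi$. The corresponding instance of the head witnesses $\theta(\alpha)$.

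(ii) We use induction on the derivation. For a leaf, use clause 1. If $\beta$ is the birth atom of a null in the range of $g$, use clause 2. Otherwise, let $\mu$ be the instantiation of the tgd used at the root. Put $\theta=g^{-1}\circ\mu$ on the frontier and $\theta=*$ elsewhere. Join variables belong to the frontier and are sent to pebbles, and $\theta$ maps the head to $g^{-1}(\beta)$. For a body atom $\gamma$, the pattern $\theta(\gamma)$ results from $g^{-1}(\mu(\gamma))$ by replacing some arguments with $*$. Apply the induction hypothesis, then clause 3, then clause 4. ∎

**Subqueries.** We take predicates $G_{C,\sigma,\pi}$ and $G'_{C,\sigma,\pi}$ for every connected set $C$ with $|N(C)|\le s$, shape $\sigma$ and map $\pi\colon N(C)\to V_\sigma$. Their clauses remove pebbles, place new ones, and assign a variable to a pebble.

5. $G_{C,\sigma,\pi}\leftarrow G'_{C,\sigma|V,\pi}$, if $\pi(N(C))\subseteq V\subseteq V_\sigma$.
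6. $G'_{C,\sigma,\pi}\leftarrow G'_{C,\sigma',\pi}$, if $\sigma'$ is $\sigma$ with one new data pebble.
7. $G'_{C,\sigma,\pi}\leftarrow H_{\sigma,B_f(\bar u,*)}\wedge G'_{C,\sigma',\pi}$, if $\sigma'$ is $\sigma$ with one new pebble described by $f(\bar u)$, for $\bar u$ over $V_\sigma\cup\{*\}$.
8. $G'_{C,\sigma,\pi}\leftarrow\bigwedge_{\alpha\in q_{C,z}}H_{\sigma,\pi'(\alpha)}\wedge\bigwedge_i G_{C_i,\sigma,\pi'|N(C_i)}$. Here $z\in C$, the map $\pi'\colon N(C)\cup\{z\}\to V_\sigma$ extends $\pi$, and the $C_i$ are the components of $C\setminus\{z\}$, all of which must satisfy $|N(C_i)|\le s$.

The goal is defined by $G\leftarrow\bigwedge_C G_{C,\emptyset,\emptyset}$, where $C$ ranges over the components of $\mathcal G$. The program is nonrecursive because clauses 6 and 7 enlarge the shape and clause 8 shrinks $C$.

**Example 4.** The tgds $A(x)\wedge R(x,y)\to\exists z\,B_f(x,z)$ and $B_f(x,z)\wedge D(u)\to S(z,x,u)$ are sticky, with $x$ kept in both. Suppose data pebbles $v_1,v_2$ have been placed. Clause 7 can place $v_3$ with description $f(v_1)$ after checking the pattern $B_f(v_1,*)$, which unfolds to $A(v_1)\wedge R(v_1,y)$. In the new shape, $B_f(v_1,v_3)$ holds by clause 2, so the pattern $S(v_3,v_1,v_2)$ unfolds to $D(v_2)$.

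**Lemma 5.** *If $\Pi^s_Q,\mathcal A\models G$, then $\mathcal T,\mathcal A\models q$.*

*Proof.* We show by induction that, if $G_{C,\sigma,\pi}$ or $G'_{C,\sigma,\pi}$ holds under a realisation $g$ of $\sigma$, then $g\circ\pi$ extends to a homomorphism $q_C\to\mathcal C$.

For clause 5, restrict $g$. For clause 6, extend $g$ by the constant assigned to the new variable. For clause 7, Lemma 3(i) gives a birth atom matching $B_f(\bar u,*)$, and its null extends $g$ to a realisation of $\sigma'$.

For clause 8, send $z$ to $g(\pi'(z))$. The atoms of $q_{C,z}$ hold by Lemma 3(i). The homomorphisms for the $q_{C_i}$ agree with $g\circ\pi'$ on $N(C_i)$, and the $C_i$ are disjoint, so they can be combined. ∎

For completeness, fix a homomorphism $h\colon q\to\mathcal C$ for the rest of Section 3. By the height of a variable we mean that of its image. A *position* is a pair $(C,U)$, where $C$ is a connected set with $|N(C)|\le s$ and $U\supseteq h(N(C))$ is a set of at most $s$ elements.

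By induction on $|C|$, call $(C,U)$ *winning* if there are $z\in C$ and sets $W,U'$ of elements with
$$h(N(C))\subseteq W\subseteq U\cap U',\qquad h(z)\in U',\qquad|U'|\le s,$$
such that

- **(a)** no element of $U'\setminus W$ is a parent of an element of $W$;
- **(b)** $U'$ contains the anchors of all nulls in $U'\setminus W$;
- **(c)** $(C_i,U')$ is a winning position for each component $C_i$ of $C\setminus\{z\}$.

**Lemma 6.** *If $(C,\emptyset)$ is winning for every component $C$ of $\mathcal G$, then $\Pi^s_Q,\mathcal A\models G$.*

*Proof.* Let $(C,U)$ be winning, and let $g$ be a bijection from a set of pebbles onto $U$, with shape $\sigma$. We show by induction on $|C|$ that $G_{C,\sigma,\pi}$ holds under $g$, where $\pi=g^{-1}\circ h$ on $N(C)$.

Use clause 5 to retain only the pebbles on $W$. Then put unused pebbles on the elements of $U'\setminus W$, in order of nondecreasing height. By (a) and this order, the element $e$ being added is not a parent of any pebbled element. So the shape of the current bijection gains one pebble, and the old descriptions do not change.

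If $e$ is a constant, clause 6 applies. If $e$ is a null, then by (b) its anchors are already pebbled, as they are of smaller height. Lemmas 2(ii) and 3(ii) then provide the $H$-atom of clause 7.

Once all of $U'$ is pebbled, apply clause 8, with $\pi'(z)$ the pebble on $h(z)$. For $\alpha\in q_{C,z}$, all arguments of $h(\alpha)$ are in $U'$, so Lemmas 2(i) and 3(ii) provide its $H$-atom. The remaining body atoms hold by (c) and the induction hypothesis. ∎

There are at most $(2+|\mathcal T|(s+1)^k)^s$ shapes, at most $|Q|(s+1)^k$ patterns over each, and at most $(s+1)^k$ maps $\theta$ per tgd. Hence
$$|\Pi^s_Q|\le\bigl(|Q|\,(s+1)^k\bigr)^{O(s)},$$
and the width is at most $s+k$. For fixed $s$ and $k$, all indices fit in logarithmic space if $C$ is represented by $N(C)$ and its least member. Generating the clauses then needs only reachability tests, so an $\mathsf L^{\mathsf{NL}}$-transducer suffices.

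If $\mathcal T$ is linear, clauses 1–4 have at most one IDB body atom, so the proof of an $H$-atom is a path with at most $M$ IDB atoms. A proof tree of $G$ uses clause 8 once per variable of $q$, and at most $s+1$ of clauses 5–7 before each use. Thus all proof trees are of polynomial size. An alternating logspace machine with polynomial tree size can guess and check one, which places evaluation in LOGCFL [20].

To prove Theorem 1, it remains to find in each case a constant $s$ for which the hypothesis of Lemma 6 holds.

### 3.3 Bounded-leaf CQs

Let $\mathrm{bd}(q)\le\ell$ and $s=\ell+1$. We claim that a position $(C,U)$ is winning whenever no variable of $N(C)$ is higher than a variable of $C$. This includes the positions in Lemma 6.

Choose $z\in C$ of least height, and put $W=h(N(C))$ and $U'=W\cup\{h(z)\}$. Condition (a) holds because no element of $W$ is higher than $h(z)$.

For (b), take an atom $\alpha\in q$ containing $z$. An anchor of $h(z)$ is an argument of $h(\alpha)$, so it equals $h(y)$ for a neighbour $y$ of $z$ of smaller height. By the choice of $z$, we have $y\notin C$, and so $y\in N(C)$.

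Condition (c) follows by induction on $|C|$, since $N(C_i)\subseteq N(C)\cup\{z\}$.

This proves case 1. By the size bound above, the rewriting remains of polynomial size even for arity $k=O(\log|Q|)$.

### 3.4 Bounded depth and bounded treewidth

In case 2, we may choose $h$ so that, after normalisation, all heights are at most $kd$. Let $s=(t+1)k^{kd}$.

Take an elimination ordering of $\mathcal G$ of width $\le t$. For a variable $z$, let $C_z$ be the component of $z$ in the subgraph induced by $z$ and the earlier variables. Then $N(C_z)$ is the set of neighbours that $z$ has when it is eliminated, so $|N(C_z)|\le t$. Each component of $\mathcal G$, and each component of $C_z\setminus\{z\}$, equals $C_y$ for its last variable $y$.

Every position $(C_z,U)$ with $U\supseteq\mathrm{anc}_{kd}(h(N(C_z)))$ is winning. Indeed, take $z$ and
$$W=\mathrm{anc}_{kd}(h(N(C_z))),\qquad U'=\mathrm{anc}_{kd}(h(N(C_z)\cup\{z\})).$$
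Then $|U'|\le s$. Both sets are closed under parents, which gives (a) and (b), and (c) follows by induction. This proves case 2.

### 3.5 CQs without large spiders and combs

A *thread* of a graph is a connected set of vertices that have degree $\le2$ in the whole graph. A connected set is *$b$-short* if it contains no path with more than $b$ vertices. The next lemma is proved in Appendix A.

**Lemma 7.** *For every $m\ge2$, there is $b\ge1$ with the following property. Every connected graph with no $m$-spider and no $m$-comb minor has a set $X$ of at most $b$ vertices such that, apart from at most $b$ threads, all components left by removing $X$ are $b$-short.*

Fix this $b$, and put
$$r_0=1,\qquad r_j=2b\,k^{r_{j-1}},\qquad s=3b+1+b\,k^{r_b}.$$
There may be arbitrarily many short components, so we cannot process all variables in order of height. Instead, we show that a short component needs only the nearby ancestors of its boundary.

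**Lemma 8.** *If $C$ is $b$-short and $|N(C)|\le b$, then every position $(C,U)$ with $U\supseteq\mathrm{anc}_{r_b}(h(N(C)))$ is winning.*

*Proof.* We prove the following by induction on $j=1,\dots,b$. Suppose $C$ has a depth-first search tree with at most $j$ vertices on each branch, and $|N(C)|\le2b-j$. Then every position $(C,U)$ with $U\supseteq\mathrm{anc}_{r_j}(h(N(C)))$ is winning. The lemma follows from the case $j=b$.

Let $z$ be the root and $U'=\mathrm{anc}_{r_{j-1}}(h(N(C)\cup\{z\}))$. Then $|U'|\le r_j\le s$, and (b) holds because $r_{j-1}\ge1$.

Let $W$ consist of the elements reachable from $h(N(C))$ by parent steps that stay inside $U'$. This gives (a). Each element of $W$ is reached in at most $|U'|\le r_j$ steps, so $W\subseteq U$.

The components of $C\setminus\{z\}$ are the subtrees at the children of $z$, and there are none if $j=1$. Together with $U'$, each satisfies the hypothesis for $j-1$, which gives (c). ∎

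Now consider a component of $\mathcal G$ and its set $X$ from Lemma 7. Let $K$ be the union of $X$ and the at most $b$ exceptional threads. If $K=\emptyset$, Lemma 8 applies directly, so assume $K\ne\emptyset$. All neighbours of a vertex of $K\setminus X$ are in $K$.

For connected $C$, the set $N(C)$ has at most two vertices on any thread. If it had three, the neighbour in $C$ of the middle one would confine $C$ to a segment of the thread between two of them, forcing $|N(C)|\le2$. Consequently, $N(C)\subseteq K$ implies $|N(C)|\le3b$.

Let $Z=\mathrm{anc}_{r_b}(h(X))$, and let $Z_\delta$ consist of its elements of height $\le\delta$. Each $Z_\delta$ contains the anchors of its nulls. Call a position $(C,U)$ *regular* if $C\cap K\neq\emptyset$, $N(C)\subseteq K$ and, for some $\delta\ge-1$,

- the variables of $N(C)$ have height $\le\delta$;
- the variables of $C\cap K$ have height $\ge\delta$;
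- $Z_\delta\subseteq U$.

The initial position is regular with $\delta=-1$. We show by induction on $|C|$ that regular positions are winning. Choose $z\in C\cap K$ of least height, say $\delta'$, and put
$$W=h(N(C))\cup Z_\delta,\qquad U'=W\cup\{h(z)\}\cup Z_{\delta'}.$$
Then $|U'|\le3b+1+|Z|\le s$.

Elements of $W$ have height $\le\delta$ and those of $U'\setminus W$ have height $\ge\delta$, which gives (a).

For (b), only $h(z)$ with $z\notin X$ needs an argument. As in Section 3.3, each of its anchors is $h(y)$ for a neighbour $y$ of $z$ of smaller height. Since $y\in K$, the choice of $z$ gives $y\in N(C)$.

For (c), let $C_i$ be a component of $C\setminus\{z\}$, so that $N(C_i)\subseteq K$. If $C_i$ meets $K$, then $(C_i,U')$ is regular with $\delta'$. Otherwise, $C_i$ is a component of the complement of $K$. Hence it is $b$-short and $N(C_i)\subseteq X$. The variables of $N(C_i)$ have height $\le\delta'$, so $\mathrm{anc}_{r_b}(h(N(C_i)))\subseteq Z_{\delta'}\subseteq U'$, and Lemma 8 applies.

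This completes the proof of Theorem 1. ∎

## 4 Optimal NDL-Rewritings for Linear TGDs

A *join tree* of $q$ is a tree on the atoms of $q$ in which the atoms containing any given variable are connected.

**Theorem 9.** *Fix $\ell\ge2$. Let $\mathcal T$ be linear, of any arity and depth, and let $q$ either satisfy $\mathrm{bd}(q)\le\ell$ or have a join tree with at most $\ell$ leaves. Then $(\mathcal T,q)$ has a polynomial-size NDL-rewriting, which can be constructed and evaluated in polynomial space.*

CQ answering under linear tgds is PSpace-complete, and hardness holds for one-atom CQs [8, 16]; see also [14]. So the space bound is optimal. Evaluation of any NDL query is in PSpace [9], and we only have to construct the rewriting.

### 4.1 Entailment from a single atom

**Lemma 10.** *Given a linear $\mathcal T$ and a CQ $p(\bar y)$, one can construct in polynomial space a polynomial-size NDL definition of a predicate $L_p$ such that $L_p(\bar b)$ holds over $\mathcal A$ iff $\bar b\subseteq\bar a$ and $\mathcal T,\{R(\bar a)\}\models p(\bar b)$ for some $R(\bar a)\in\mathcal A$.*

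NDL can simulate polynomial space when two distinct constants are available [9, 13]. We have no constants and cannot test inequality. We use instead two tuples that coincide only when the answer is already known to be positive.

*Proof.* For each predicate $R$ of $\mathcal T$ or $p$, let $\Theta_R$ be the set of tuples $(\bar a,\bar b)$ with $\bar b\subseteq\bar a$ and $\mathcal T,\{R(\bar a)\}\models p(\bar b)$. We take the clauses $L_p(\bar y)\leftarrow R(\bar u)\wedge\Theta_R(\bar u,\bar y)$. It remains to define $\Theta_R(\bar w)$, for $\bar w=(w_1,\dots,w_n)$.

The set $\Theta_R$ is closed under arbitrary maps of constants. If it does not contain the tuples with all components equal, it is therefore empty, and we drop the clause for $R$. This is tested in polynomial space. Assume that it does contain them.

Let bits $\xi_{ij}$ specify a set of equalities $w_i=w_j$. Whether the most general tuple satisfying them is in $\Theta_R$ can be decided in polynomial space. By the standard translation of polynomial-space computations [21], this property is expressed by a quantified Boolean formula $\Phi(\bar\xi)$ computable in polynomial time. By closure under maps, $\bar w\in\Theta_R$ iff
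$$\Psi\;=\;\exists\bar\xi\,\Bigl(\Phi(\bar\xi)\wedge\bigwedge_{i,j}(\neg\xi_{ij}\vee w_i=w_j)\Bigr)$$
is true. Put $\Psi$ in negation normal form, and represent the truth values by
$$\mathbf 0=(w_1,\dots,w_n),\qquad\mathbf 1=(w_2,\dots,w_n,w_1).$$

For each subformula $\psi$, take a predicate $P_\psi$. Its arguments are $\bar w$ and a block $\bar u_\xi$ of $n$ variables for each free Boolean variable $\xi$ of $\psi$. The definitions are as follows.

- The literals $\xi$, $\neg\xi$ and $w_i=w_j$ have bodies $\bar u_\xi=\mathbf 1$, $\bar u_\xi=\mathbf 0$ and $w_i=w_j$.
- A conjunction has one clause and a disjunction has two, in the usual way.
- $\exists\xi\,\psi$ has two clauses, whose bodies are $P_\psi$ with $\mathbf 0$ and with $\mathbf 1$ in place of $\bar u_\xi$.
- $\forall\xi\,\psi$ has one clause containing both of these atoms.

Finally, add $\Theta_R(\bar w)\leftarrow P_\Psi(\bar w)$ and $\Theta_R(\bar w)\leftarrow\bigwedge_i(w_i=w_1)$.

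If all components of $\bar w$ are equal, the last clause derives $\Theta_R(\bar w)$, which is correct by assumption. Otherwise $\mathbf 0\ne\mathbf 1$. Induction on $\psi$ then shows that, on blocks equal to $\mathbf 0$ or $\mathbf 1$, the predicate $P_\psi$ holds exactly when $\psi$ is true. ∎

### 4.2 Bounded-leaf CQs of unbounded arity

*Proof of Theorem 9.* Take the canonical models of the single atoms of $\mathcal A$, rename their nulls apart, and call them *copies*. Their union $\mathcal C'$ is a model of $\mathcal T$ by linearity, and it maps homomorphically to $\mathcal C$. So it gives the certain answers. Two atoms of $\mathcal C'$ sharing a null belong to the same copy. As in the tree-witness rewriting [18], we cut $q$ into parts that are each matched in one copy.

Suppose first that $\mathrm{bd}(q)\le\ell$, with $q$ Boolean. For each connected $C$ and $z\in C$, take
$$G_C(N(C))\leftarrow L_{q_C}(N(C)),\qquad G_C(N(C))\leftarrow\bigwedge_{\alpha(\bar v)\in q_{C,z}}L_\alpha(\bar v)\wedge\bigwedge_iG_{C_i}(N(C_i)),$$
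where the $C_i$ are the components of $C\setminus\{z\}$. The goal is the conjunction of the $G_C$ over the components of $\mathcal G$. There are polynomially many clauses, and by induction $G_C(\bar b)$ implies $\mathcal T,\mathcal A\models q_C(\bar b)$.

Conversely, let $h\colon q\to\mathcal C'$ map $N(C)$ to constants. If some $z\in C$ is mapped to a constant, the second clause and induction give $G_C(h(N(C)))$. Otherwise, $h(q_C)$ lies in one copy because $C$ is connected, and the first clause applies.

Now suppose that $q(\bar x)$ has a join tree with at most $\ell$ leaves. We root it and sweep it downwards; a similar sweep is used to obtain branching programs in [4]. Let $\partial\alpha$ be the set of variables that $\alpha$ shares with its parent, which is empty for the root.

For a connected set $D$ of nodes with top node $\alpha$, let $F_D$ be the set of nodes outside $D$ whose parent is in $D$. Let $\partial D$ consist of $\partial\alpha$, the $\partial\beta$ for $\beta\in F_D$, and the answer variables occurring in $D$. For each antichain $F$, take a predicate $G_F$ with arguments $\bigcup_{\alpha\in F}\partial\alpha$ and parameters $\bar x$. The predicate $G_\emptyset$ is true, the goal is $G_{\{\mathrm{root}\}}$, and the other clauses are
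$$G_F\leftarrow L_D(\partial D)\wedge G_{F'},\qquad F'=(F\setminus\{\alpha\})\cup F_D,\tag{†}$$
for $\alpha\in F$ and $D$ with top node $\alpha$.

Antichains have at most $\ell$ nodes, and $D$ is determined by $\alpha$ and the antichain $F_D$. So there are polynomially many clauses. They are nonrecursive because the set of nodes at or below $F$ shrinks.

By the join-tree property, a variable shared by $D$ and the nodes at or below $F'$ is an argument of both body atoms in (†). So their matches can be combined, and by induction $G_F$ implies the subquery at or below $F$.

Conversely, given $h\colon q(\bar a)\to\mathcal C'$, delete the edge above each $\beta$ for which $h(\partial\beta)$ contains no null. Each remaining component $D$ is mapped into one copy, and $h(\partial D)$ consists of constants. So $L_D(h(\partial D))$ holds. Applying (†) to these components from the top down proves the goal. ∎

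### 4.3 NL rewritings for bounded arity

**Theorem 11.** *Fix $k,\ell\ge2$. For OMQs of arity $\le k$ with linear ontologies of any depth and tree-shaped CQs with at most $\ell$ leaves, an $\mathsf L^{\mathsf{LOGCFL}}$-transducer computes polynomial-size linear NDL-rewritings of bounded width. These can be evaluated in* NL.

*Proof.* Make $q$ Boolean and root $\mathcal G$ at a leaf. For each variable $v$, list the atoms on $v$ and its parent, followed by the atoms on $v$ alone. Attach this list, as a path, below the last atom of the parent's list if there is one. The result is a join tree with at most $\ell$ leaves.

In (†), we now have $|\partial D|\le2(\ell+1)$. So the tuples in the sets $\Theta_R$ for $D$ have bounded length and boundedly many equality patterns. Replace $L_D(\partial D)$ in all possible ways by an atom $R(\bar u)$ together with the equalities of a pattern occurring in $\Theta_R$. This gives an equivalent linear program of bounded width.

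Testing a pattern means answering the subquery $D$ over one atom, which is in LOGCFL for bounded arity and join trees with boundedly many leaves [5]. ∎

For *OWL 2 QL* ontologies of bounded depth, these tests are in NL [4], so an $\mathsf L^{\mathsf{NL}}$-transducer suffices. This recovers the NL bound of [3].

## 5 Lower Bounds and Dichotomies

**Theorem 12.** *Each of the following classes contains an infinite sequence of OMQs $Q$ whose NDL-rewritings have size $2^{|Q|^{\Omega(1)}}$, and answering OMQs in each class is* NP*-hard:*

1. *sticky ontologies of arity 2, with CQs whose graphs are subgraphs of spiders;*
2. *sticky ontologies of arity 6, with CQs whose graphs are subgraphs of combs;*
3. *linear ontologies of depth 2 and unbounded arity, with CQs whose graphs are stars;*
4. *sticky ontologies of depth 2 and unbounded arity, with CQs consisting of one binary atom.*

The reduction to monotone circuits is due to [11, 17], and the function $f_\varphi$ below comes from [3, Appendix C.2]. Case 1 is essentially known from these papers. We include it because case 2 builds on it.

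*Proof.* Let $\varphi$ be a CNF with variables $p_1,\dots,p_n$ and clauses $\chi_1,\dots,\chi_m$. For $\varepsilon\in\{0,1\}^m$, let $f_\varphi(\varepsilon)=1$ iff the clauses $\chi_j$ with $\varepsilon_j=0$ are jointly satisfiable. Put
$$\mathcal A_\varepsilon=\{A(a)\}\cup\{U_j(a):\varepsilon_j=1\}.$$
In each case, we construct in polynomial time a Boolean OMQ that is true over $\mathcal A_\varepsilon$ iff $f_\varphi(\varepsilon)=1$. Taking $\varepsilon=0$ gives NP-hardness. Moreover, grounding an NDL-rewriting on the single constant $a$ gives a monotone circuit for $f_\varphi$ of size linear in the rewriting.

To obtain the size bound, take variables $p_{i,v}$ for $i\le\kappa$ and $v\le\nu$. Take the clauses $\bigvee_vp_{i,v}$ and, for $i<i'$, the clauses $\neg p_{i,u}\vee\neg p_{i',v}$. Let the bit of a clause of the second kind with $u\neq v$ say whether $\{u,v\}$ is an edge of a given graph, and set all other bits to 0. Then $f_\varphi$ tests for a $\kappa$-clique. For suitable $\kappa=\kappa(\nu)$, this requires monotone circuits of size $2^{\nu^{\Omega(1)}}$ [1].

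Below, a conjunction in a quantifier-free head abbreviates several tgds.

*Case 1.* Put $A_0=A$. For $1\le i\le n$ and $\tau\in\{0,1\}$, take
$$\begin{aligned}
A_{i-1}(x)&\to\exists y\,E_{i,\tau}(y,x),\\
E_{i,\tau}(y,x)&\to A_i(y)\wedge P(y,x)\wedge P(y,y),\\
E_{i,\tau}(y,x)&\to U_j(y),\qquad\text{if }p_i=\tau\text{ satisfies }\chi_j.
\end{aligned}$$
There are no join variables. The canonical model is a binary tree with root $a$, whose leaves satisfy $A_n$ and represent the assignments.

The CQ has a centre $y$ with $A_n(y)$ and, for each $j$, a $P$-path of length $n$ from $y$ to a variable in $U_j$. A $P$-walk of length $n$ from a leaf can end at any node of its branch, including $a$, and nowhere else. So the $j$th path can be matched iff the assignment satisfies $\chi_j$ or $\varepsilon_j=1$.

*Case 2.* We traverse these walks one after another. An atom $\mathit{St}(x,c,u)$ says that the null $x$ stores a leaf $c$ and a current node $u$. Add to the tgds of case 1
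$$\begin{aligned}
A_n(c)&\to\exists x\,I(x,c),\\
I(x,c)&\to\mathit{Init}(x)\wedge\mathit{St}(x,c,c),\\
\mathit{St}(x,c,u)\wedge P(v,w)&\to\exists x'\,M(x,x',c,u,v,w),\\
M(x,x',c,u,v,w)&\to\mathit{St}(x',c,w)\wedge\mathit{Move}(x,x')\wedge\mathit{Old}(x',u)\wedge\mathit{From}(x',v),\\
\mathit{St}(x,c,u)&\to\exists x'\,R(x,x',c,u),\\
R(x,x',c,u)&\to\mathit{St}(x',c,c)\wedge\mathit{Reset}(x,x')\wedge\mathit{Old}(x',u).
\end{aligned}$$
There are still no join variables. The CQ consists of $\mathit{Init}(x_0)$ and, for $1\le i\le m(n+1)$, the atoms
$$\begin{array}{ll}
\mathit{Reset}(x_{i-1},x_i),\ \mathit{Old}(x_i,z_i),\ U_j(z_i),&\text{if }i=j(n+1),\\
\mathit{Move}(x_{i-1},x_i),\ \mathit{Old}(x_i,z_i),\ \mathit{From}(x_i,z_i),&\text{if }n+1\text{ does not divide }i.
\end{array}$$
Its graph is a subgraph of a comb.

Each new null stores exactly one pair, and $x_0$ must store $(c,c)$ for a leaf $c$. In a move, the two atoms on $z_i$ force $u=v$, so the current node advances along a $P$-edge, and any such edge can be taken. The $j$th reset checks $U_j$ at the current node and returns to $c$. Thus this CQ has a match iff the CQ of case 1 does.

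*Case 3.* Write $\bar u$ for $u_1,v_1,\dots,u_n,v_n$. Take
$$\begin{aligned}
A(x)&\to\exists u,v\;R(x,u,\;u,v,\dots,u,v),\\
R(x,w,\bar u)&\to R(x,w,\bar u\text{ with }u_i\text{ and }v_i\text{ exchanged}),\qquad 1\le i\le n,\\
R(x,w,\bar u)&\to\exists y\,S(y,x,w,\bar u),\\
S(y,x,w,\bar u)&\to P(y,x)\wedge P(y,y).
\end{aligned}$$
For each literal $p_i$ of $\chi_j$, add $S(y,x,w,\bar u)\to U_j(y)$ with $u_i$ replaced by $w$. For each literal $\neg p_i$, do the same with $v_i$.

The ontology is linear and of depth 2. The nulls $y$ represent all assignments, with $p_i$ true iff $u_i=w$. The CQ is $\bigwedge_j\bigl(P(y,z_j)\wedge U_j(z_j)\bigr)$. Each $z_j$ must go either to $a$, which requires $\varepsilon_j=1$, or to the image of $y$, which requires $\chi_j$ to be satisfied.

*Case 4.* Take
$$\begin{aligned}
A(x)&\to\exists u,v\,D(u,v),\\
D(u,v)&\to D(v,u),\\
D(u_1,v_1)\wedge\dots\wedge D(u_n,v_n)&\to\exists y\,S(y,\bar u),\\
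S(y,\bar u)&\to C_j(y,u_i),\qquad\text{if }p_i\in\chi_j,\\
S(y,\bar u)&\to C_j(y,v_i),\qquad\text{if }\neg p_i\in\chi_j,\\
S(y,\bar u)\wedge U_j(x)\wedge D(w,w')&\to C_j(y,w),\\
C_1(y,w)\wedge\dots\wedge C_m(y,w)&\to\mathit{Goal}(y,w).
\end{aligned}$$
The ontology is of depth 2, and it is sticky with only $y,w$ in the last tgd kept. A null $y$ of $S$ and a null $w$ of $D$ represent the assignment in which $p_i$ is true iff $u_i=w$. The atom $C_j(y,w)$ holds iff this assignment satisfies $\chi_j$ or $\varepsilon_j=1$. So the CQ $\exists y,w\,\mathit{Goal}(y,w)$ is as required. ∎

**Theorem 13.** *Let $\mathfrak G$ be a minor-closed class of graphs, and consider the OMQs whose Gaifman graphs are in $\mathfrak G$.*

1. *For any fixed $k\ge6$, those of arity $\le k$ with sticky ontologies have polynomial-size NDL-rewritings iff $\mathfrak G$ omits some spider and some comb. Answering them is in* P *if this condition holds, and* NP*-hard otherwise.*
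2. *Those of unbounded arity with linear ontologies have polynomial-size NDL-rewritings iff $\mathfrak G$ omits some star.*

*Proof.* If $\mathfrak G$ omits a spider and a comb, then for some $m$ no member has the $m$-spider or the $m$-comb as a minor, and Theorem 1 applies. Otherwise, $\mathfrak G$ contains all subgraphs of spiders or all subgraphs of combs, and case 1 or 2 of Theorem 12 applies.

If $\mathfrak G$ omits the $m$-star, then $\mathrm{bd}(q)<m$, because contracting $C$ exhibits a star minor with $|N(C)|$ leaves. So Theorem 9 applies. Otherwise, use case 3 of Theorem 12. ∎

## 6 Conclusions

The optimal rewritings of [3] do not depend on the canonical model being tree-like. For bounded arity, they extend to sticky tgds, with P in place of LOGCFL; this change is unavoidable unless the two classes coincide. For linear tgds, bounding the number of leaves gives polynomial-size rewritings at any arity, whereas bounding depth and treewidth does not.

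Several questions remain. We do not know whether the arity 6 in Theorem 13 can be lowered, or what happens for graph classes that are not minor-closed. The exponent in Section 3.3 is linear in $\ell$, but the one in Section 3.5 is a tower of exponentials in $b$, and we have no matching lower bound. We have not implemented the rewritings. An implementation would need to generate only the shapes that can contribute to an answer.

## Appendix A. Proofs for Section 3

**Proof of Lemma 7.** Let $Y$ be the set of vertices of degree $\ge3$. If $Y=\emptyset$, the graph is a thread, so assume $Y\ne\emptyset$. Put $F=4m^2(m^2+m)$ and $L=F+1$.

*Step 1: every path contains at most $L$ vertices of $Y$.* Otherwise, some path $P$ has $F$ inner vertices $v\in Y$. For each of them, choose an edge $vv'$ that is not an edge of $P$.

Suppose that one vertex $w$ serves as $v'$ at least $2m^2$ times. Then one of the at most two paths forming $P-w$ contains $m^2$ neighbours of $w$. Take every $m$th of these neighbours, starting with the first, together with the $m-1$ vertices following it on the path. This gives an $m$-spider with centre $w$, which is excluded.

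So every vertex lies in at most $2m^2$ of the pairs $(v,v')$, and we can greedily select $m^2+m$ disjoint pairs. If $m$ of them have $v'$ outside $P$, we obtain an $m$-comb minor. Otherwise, $m^2$ of them are chords of $P$. View these as intervals of $P$ with distinct endpoints. Either $m$ of the intervals are pairwise disjoint, or some $m-1$ vertices meet all of them.

In the first case, reroute $P$ along the $m$ disjoint chords. The first vertex skipped by each chord provides a leaf of an $m$-comb minor.

In the second case, some vertex lies in more than $m$ intervals, and so strictly inside $m$ of them. The part of $P$ before this vertex and the right ends of these chords give an $m$-comb minor. Both cases are excluded.

*Step 2: there are few long threads.* The components left by removing $Y$ are threads. As the graph is connected, each is a path with at most two neighbours outside it. Call such a component *long* if it has at least $2m$ vertices.

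Take a spanning tree rooted in $Y$. Let $R$ be the set of vertices at which a downward path with $m$ vertices starts. It is closed under ancestors. No vertex has $m$ children in $R$, since there is no $m$-spider, and any vertex with two children is in $Y$. By Step 1, $R$ is therefore a union of at most $m^L$ paths from the root. Each of these meets at most $L+1$ components of the complement of $Y$.

Every long thread meets $R$. Indeed, the tree path from the root to its $m$th vertex enters it at one of its ends, so the last $m$ vertices of that path lie in the thread. Hence there are at most $(L+1)m^L$ long threads.

*Step 3: the set $X$.* Let $X$ consist of the outside neighbours of the long threads, so that $|X|\le2(L+1)m^L$. Each long thread is a component of the complement of $X$. A path in any other component has at most $L$ vertices in $Y$, and they cut it into at most $L+1$ segments with fewer than $2m$ vertices each. Thus
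$$b=2(L+1)m^L+L+2m(L+1)$$
is as required. ∎
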